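\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Global controllability of affine control systems\\ with completely reducible homogeneous part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Necessary and sufficient conditions for global controllability are given for affine control systems on $\R^n$ with bounded control range. If the homogeneous part is accessible on projective space, controllability fails exactly when there are two affine subspaces, with dimensions adding up to $n-1$, such that every control keeps the first skew to the second. For these systems also the exact number of control sets with nonvoid interior is determined, provided that the vector fields have no common zero. For every completely reducible homogeneous part without common kernel, controllability is decided on the equator of the Poincar\'e sphere. The criterion by skew subspaces extends to this class under a noncriticality condition.
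\end{abstract}

\noindent\textit{AMS 2020 subject classification}: 93B05, 93C10, 22E15

\section{Introduction}

This paper asks when an affine control system on $\R^n$, $n\ge2$,
\begin{equation}\label{affine}
\dot x(t)=A(u(t))x(t)+b(u(t)),\qquad A(u)=A_0+\sum_{i=1}^m u_iA_i,\quad b(u)=b_0+\sum_{i=1}^m u_ib_i,
\end{equation}
is \emph{controllable}, that is, when every point can be steered to every other point. The controls are measurable with values in a compact convex neighborhood $U$ of $0\in\R^m$. We write $\varphi(t,x,u)$ for the solutions and $\Phi(t,u)$ for the principal fundamental matrix of the \emph{homogeneous part} $\dot x=A(u)x$.

For linear systems $\dot x=Ax+Bu$ the answer is classical: the Kalman condition must hold and all eigenvalues of $A$ must be imaginary; cf.\ Lee and Markus \cite{LM}, and Brammer \cite{Bra} for one-sided controls. The sets of points reachable from and controllable to the origin are convex, so every failure of controllability is witnessed by a point and a hyperplane. Colonius and Santana \cite{CS} describe the global behavior of linear systems on the Poincar\'e sphere, whose equator carries the Lyapunov spaces of $A$. They name affine systems as a further field of application.

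For affine systems convexity is lost. Example \ref{ex1} is not controllable, although no proper closed convex set is invariant in either time direction. Our geometric idea is to replace the point and the hyperplane by affine subspaces $E$ and $F$ with $\dim E+\dim F=n-1$. On the Poincar\'e sphere they span two great spheres, which are linked if they are disjoint. We call $(E,F)$ a \emph{barrier} if no control brings the first sphere into contact with the second. A barrier excludes controllability. The issue is whether anything else does.

Earlier work provides mainly sufficient conditions. Bonnard, Jurdjevic, Kupka, and Sallet \cite{BJKS} treat homogeneous parts which generate a compact group. Jurdjevic and Sallet \cite{JS} prove controllability if the homogeneous part is controllable on $\R^n\setminus\{0\}$ and the vector fields have no common zero; see also Do Rocio, Santana, and Verdi \cite{DSV}. Colonius, Santana, and Setti \cite{CSS1,CSS2} study the control sets of \eqref{affine} by spectral methods and show that nonhyperbolic systems have unbounded control sets. For homogeneous systems generating $\mathrm{SL}(n,\R)$, Castelani, Cossich, Santana, and Viscovini \cite{CCSV} characterize controllability by invariant cones in exterior powers. This is the closest relative of barriers known to us. Like that paper, we rely on the flag type of a semigroup, due to San Martin and Tonelli \cite{SMT}. The sign condition in Section \ref{sec5} is modeled on an invariant of Margulis \cite{Mar} for discrete affine groups.

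We use the following assumptions. Let $\mathfrak l$ be the Lie algebra generated by $A_0,\dots,A_m$.
\begin{itemize}
\item[(R)] Every $\mathfrak l$-invariant subspace has an invariant complement, and $\bigcap_i\ker A_i=\{0\}$.
\item[(P)] $\mathfrak lv+\R v=\R^n$ for all $v\neq0$.
\end{itemize}
Condition (P) is the accessibility rank condition on projective space, the standard assumption in the spectral theory of bilinear systems \cite[Chapter 7]{CK}. For $m\geq1$ it holds on an open and dense set of matrices. It implies irreducibility and hence (R).

The main result is Theorem \ref{main}. Under (R), the system is controllable if and only if all reachable and controllable sets accumulate at every point of the equator. Under (P), it is controllable if and only if it has no barrier. The latter equivalence also holds under (R) if the homogeneous part is uniserial or noncritical in the sense of Definition \ref{blocks}. Theorem \ref{spectral} derives spectral conditions under (R), which extend the criteria of \cite{BJKS} and \cite{JS}. Theorem \ref{count} counts the control sets with nonvoid interior under (P), in the absence of a common zero. These criteria involve all control functions; they are not finite algebraic tests. Without (R) the criterion by barriers is false. Under (R) we leave it open for homogeneous parts which are neither uniserial nor noncritical.

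Section \ref{sec2} introduces barriers and the system semigroups. Section \ref{sec3} constructs a block decomposition which takes over the role of the Lyapunov spaces. Section \ref{sec4} proves the controllability criteria, Section \ref{sec5} classifies the control sets, and Section \ref{sec6} contains two examples.

\textbf{Notation.} The orthogonal projection onto a subspace $B$ is $\pr_B$. A \emph{pointed cone} is a closed convex cone different from $\{0\}$ which contains no line. The \emph{time reversal} of \eqref{affine} is $\dot x=-A(u)x-b(u)$.

\section{Preliminaries}\label{sec2}

In this section we define barriers and lift the system to a Lie group.

\subsection{Control sets, the Poincar\'e sphere, and barriers}

Let $\mathbf R(x)$ and $\mathbf C(x)$ be the sets of points reachable from $x$ and controllable to $x$. A control set is a maximal set $D$ such that every $x\in D$ can be kept in $D$ and satisfies $D\subset\overline{\mathbf R(x)}$. For locally accessible systems, the interior points of $D$ can be steered exactly to each other; cf.\ \cite[Chapter 3]{CK}.

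The map $x\mapsto(x,1)/\|(x,1)\|$ identifies $\R^n$ with the northern hemisphere of the Poincar\'e sphere $\mathbb S^n$. A subset of $\R^n$ accumulates at the point $(v,0)$ of the equator if and only if it contains points $x_j$ with $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to v$.

\begin{definition}
Two nonvoid affine subspaces are \emph{skew} if they are disjoint and have no common direction. A \emph{barrier} is a pair $(E,F)$ of affine subspaces with $\dim E+\dim F=n-1$ such that $\varphi(t,E,u)$ and $F$ are skew for all $t\ge0$ and all controls $u$.
\end{definition}

If $(E,F)$ is a barrier for the time reversal, then $(F,E)$ is a barrier for \eqref{affine}.

\begin{remark}
Let $e_0,\dots,e_d$ and $f_1,\dots,f_{n-d}$ be affine bases of $E$ and $F$. Then $(E,F)$ is a barrier if and only if
\[
\det\begin{pmatrix}\varphi(t,e_0,u)&\cdots&\varphi(t,e_d,u)&f_1&\cdots&f_{n-d}\\ 1&\cdots&1&1&\cdots&1\end{pmatrix}
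\]
never vanishes. Thus a barrier confines a reachable set of the induced system on $\bigwedge^{d+1}\R^{n+1}$ to a half-space. In this sense, barriers restore convexity.
\end{remark}

\subsection{The system semigroups}

Assumption (R) is in force until the end of Section \ref{sec5}. It implies $\mathfrak l=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple and the center $\mathfrak z$ consists of semisimple matrices \cite[Section III.7]{Jac}. There is a scalar product for which $\mathfrak s^\top=\mathfrak s$ and the elements of $\mathfrak z$ are normal. For the Cartan, Bruhat, and Langlands decompositions used below we refer to Knapp \cite[Chapter VII]{Kna}.

\begin{lemma}\label{transl}
Either the system has a proper invariant affine subspace, or the Lie algebra $\mathfrak g$ generated by its vector fields contains all constant vector fields.
\end{lemma}

\begin{proof}
The constant fields in $\mathfrak g$ form an $\mathfrak l$-invariant subspace $T$, and $\mathfrak g/T=\mathfrak l$. If $T\ne\R^n$, then $\mathfrak l$ acts by affine vector fields on an irreducible quotient of $\R^n/T$, with nontrivial linear part by (R). If a central element has nonzero linear part, then this part is invertible, and the unique zero of that field is a common zero. Otherwise $\mathfrak s$ acts irreducibly and nontrivially. By Whitehead's lemma it has a common zero, which is unique and hence also a zero of $\mathfrak z$. The preimage of the common zero is an invariant affine subspace.
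\end{proof}

Let $L_s$ be the connected matrix group with Lie algebra $\mathfrak s$. The group $L=L_s\times\mathfrak z$ acts on $\R^n$ by $(a,z)v=ae^zv$, and we regard $\Phi(t,u)$ as an element of $L$. Let $\Gamma_0$ be the semigroup of all $\Phi(t,u)$, $t\ge0$, and $\Gamma$ its interior in $L$.

In the second case of Lemma \ref{transl}, the maps $\varphi(t,\cdot,u)$, $t\geq0$, similarly define a semigroup $S_0\subset L\ltimes\R^n$ with interior $S$. By Krener's theorem \cite[Chapter 3]{Jur}, $S$ is dense in $S_0$ and $\Gamma$ is dense in $\Gamma_0$. Clearly $SS_0\cup S_0S\subset S$. The set of linear parts of elements of $S$ equals $\Gamma$: write $l\in\Gamma$ as $(ll_1^{-1})l_1$, where $l_1$ is such a linear part close to the identity. Since the sets $S^{-1}y$ are open, a dense orbit $Sx$ equals $\R^n$.

\section{Block decomposition of the homogeneous part}\label{sec3}

In this section we factorize all fundamental matrices with respect to one decomposition of $\R^n$. This yields a first source of barriers.

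For a symmetric $H\in\mathfrak s$, let $\mathfrak n^+$ and $\mathfrak n^-$ be the sums of the eigenspaces of $\operatorname{ad}H$ for the positive and the negative eigenvalues, and let $N^\pm=\exp\mathfrak n^\pm$. Let $Z_H$ be the centralizer of $H$ in $L$, let $Z$ be its identity component, and put $P^\pm=ZN^\pm$.

\begin{lemma}\label{absorb}
Let $\Delta\subset L$ be an open semigroup containing $h=(e^H,z)$, and let $Q^\pm\subset P^\pm$ be compact. Then $h^rQ^-\cup Q^+h^r\subset\Delta$ for all large $r\in\mathbb N$. In particular, $h^t\in\Delta$ for all large real $t$.
\end{lemma}

\begin{proof}
Take a neighborhood $\mathcal O$ of the identity with $h\mathcal O\cup\mathcal Oh\subset\Delta$, and let $r$ be large. For $\nu\in N^-$ we have $h^r\nu h^{-r}\in\mathcal O$, hence $h^r\nu\in\Delta$. An element $l\in Z$ is a product $l_1\cdots l_r$ with $l_j\in Z\cap\mathcal O$, hence $h^rl=(hl_1)\cdots(hl_r)\in\Delta$. Both statements are uniform on compact sets. The case of $Q^+$ is symmetric.
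\end{proof}

The Langlands decomposition reads $Z=M\times Z_c$. Here $M$ is connected with compact center, and $Z_c=e^{\mathfrak c}\times\mathfrak z$, where $\mathfrak c$ consists of the symmetric matrices in the center of the Lie algebra of $Z\cap L_s$. The next proposition is a form of the flag type theorem of San Martin and Tonelli \cite{SMT}. We include a proof.

\begin{proposition}\label{flag}
The scalar product and $H$ can be chosen with the following properties.

(i) $\Gamma$ contains an element $h=(e^H,z)$.

(ii) Every $l\in\Gamma_0$ has a unique factorization $l=\nu_-\delta\nu_+$ with $\delta\in Z$ and $\nu_\pm\in N^\pm$. The factors $\nu_\pm$ lie in compact sets independent of $l$.

(iii) If $(e^X,z')\in\Gamma\cap Z_c$, then $X$ defines the same groups $Z$ and $N^\pm$ as $H$.
\end{proposition}

\begin{proof}
The projection $\Gamma_s$ of $\Gamma$ to $L_s$ is an open semigroup. It contains a semisimple element. The powers of its elliptic part return arbitrarily close to the identity, so $\Gamma_s$ contains some $e^H$ with $H$ diagonalizable over $\R$. Choose such an $H$ with centralizer of maximal dimension, and adapt the scalar product so that $H$ is symmetric. Let $\mathfrak a\ni H$ be a maximal abelian space of symmetric matrices in $\mathfrak s$, with Weyl group $\mathcal W$. By Lemma \ref{absorb},
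\[
\Lambda=\{X\in\mathfrak a\mid e^{tX}\in\Gamma_s\text{ for some }t>0\}
\]
is an open convex cone. If $\kappa e^X\in\Gamma_s$ with $\kappa$ orthogonal and centralizing $\mathfrak a$, then $X\in\Lambda$, again by taking powers.

Let $\mathcal W'$ consist of those $w\in\mathcal W$ which have a representative in $\Gamma_s$. This is a subgroup, and by Lemma \ref{absorb} it contains the stabilizer $\mathcal W_H$ of $H$. Let $l_1,l_2\in\Gamma_s$ represent $w$ and $w^{-1}$, and let $X\in\Lambda$. Then $e^{t\,wX}l_1l_2=l_1e^{tX}l_2\in\Gamma_s$ for large $t$, so $wX\in\overline\Lambda$. As $\Lambda$ is open and convex, $w\Lambda\subset\Lambda$. Hence $H'=\sum_{w\in\mathcal W'}wH$ lies in $\Lambda$ and is fixed by $\mathcal W'$. Every root vanishing at $H$ vanishes at $H'$, and by maximality no other root does. Stabilizers in $\mathcal W$ are generated by root reflections, so $\mathcal W'=\mathcal W_H$.

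By the Bruhat decomposition, $l\in\Gamma_s$ can be written as $p_-\dot wp_+$ with $p_\pm\in P^\pm$ and $\dot w$ normalizing $\mathfrak a$. Lemma \ref{absorb} gives $e^{rH}\dot we^{rH}\in\Gamma_s$, hence $\dot w\in Z_H$. Thus $\Gamma\subset N^-Z_HN^+$.

Suppose that $\nu_+$ is unbounded on $\Gamma$. Let $o$ be the base point of the compact manifold $L/N^-Z_H$. Then there are $l_j\in\Gamma$ such that $l_j^{-1}o$ converges to a point $\xi$ outside the open cell $N^+o$. Write $l_j^{-1}o=\kappa_j\xi$ with $\kappa_j$ tending to the identity. For large $j$ we have $l_j\kappa_jh\in\Gamma$, and so $h^{-1}\xi=(l_j\kappa_jh)^{-1}o\in N^+o$. This is a contradiction, since the cell is $h$-invariant. The argument for $\nu_-$ is symmetric. Hence the factorization extends to $\Gamma_0\subset\overline\Gamma$. Since $\Gamma_0$ is connected, $\delta\in Z$.

In (iii), the segment from $H$ to $X$ lies in $\Lambda\cap\mathfrak c$. By maximality, no root changes its sign or acquires a zero along it.
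\end{proof}

We fix these choices; the time reversal is treated with $-H$. The eigenspaces $V_1,\dots,V_k$ of $H$, ordered by decreasing eigenvalue, are called \emph{layers}. Put
\[
W_i=V_1\oplus\dots\oplus V_i,\qquad d_i=\dim W_i,\qquad W_0=\{0\}.
\]
Then $\Phi(t,u)=\nu_-(t,u)\delta(t,u)\nu_+(t,u)$ is a factorization into a block lower triangular, a block diagonal, and a block upper triangular matrix. The orthogonal complement of a $Z$-invariant subspace is $Z$-invariant, and that of a $P^\pm$-invariant subspace is $P^\mp$-invariant.

\begin{definition}\label{blocks}
A \emph{block} is a minimal nonzero $Z$-invariant subspace $B$. It is \emph{periodically stable} if every $l\in\Gamma\cap Z$ has spectral radius less than $1$ on $B$, and \emph{periodically unstable} if this holds for the time reversal. It is \emph{uniformly stable} if there are $c,\varepsilon>0$ with
\[
\|\delta(s+t,u)\delta(s,u)^{-1}|_B\|\le ce^{-\varepsilon t}\quad\text{for all }s,t\ge0\text{ and all }u.
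\]
The homogeneous part is \emph{noncritical} if every periodically stable block is uniformly stable, both for the system and for its time reversal. It is \emph{uniserial} if $W_0,\dots,W_k$ are the only $P^+$-invariant subspaces.
\end{definition}

Both properties are preserved by time reversal. Every block lies in a layer, and $Z_c$ acts conformally on it. Lemma \ref{proj} will show that (P) implies the uniserial property. So does, for instance, $\mathfrak l=\mathfrak{so}(2,1)$ on $\R^3$, where (P) fails.

\begin{lemma}\label{gap}
(i) For $l\in\Gamma\cap Z$, the spectral radius of $\operatorname{Ad}l$ on $\mathfrak n^-$ is less than $1$.

(ii) If $\delta(t,u)$ is unbounded on a block $B$, then there is $a\in\Gamma\cap(e^{\mathfrak a}\times\mathfrak z)$ with spectral radius greater than $1$ on $B$. If $\dim B=1$, one can take $a\in Z_c$.

(iii) Suppose that some $g\in\Gamma\cap Z_c$ contracts the block $B$. Then $B$ is periodically stable if and only if $\delta(t,u)$ is bounded on $B$.
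\end{lemma}

\begin{proof}
(i) For $\nu\in N^-$ near the identity, $l^j\nu h\in\Gamma$ has the first factor $l^j\nu l^{-j}$, which is therefore bounded in $j\geq0$. So the spectral radius is at most $1$. Now apply this to $lh^{-\varepsilon}\in\Gamma$.

(ii) Use the Cartan decomposition $\delta=\kappa a_0\kappa'$ in $Z$. Lemma \ref{absorb} removes the bounded factors $\nu_-\kappa$ and $\kappa'\nu_+$. It gives $h^{2r}w(a_0)\in\Gamma$ for all $w$ in the Weyl group of $Z$, with $r$ independent of $(t,u)$. Take $a=h^{2r}a_0$ with $\|a_0|_B\|$ large. If $\dim B=1$, all $w(a_0)$ act on $B$ by the same number, and we take the product of the $h^{2r}w(a_0)$, which lies in $Z_c$.

(iii) One direction follows from (ii). If $l\in\Gamma\cap Z$ has spectral radius at least $1$ on $B$, then the powers of $lg^{-\varepsilon}\in\Gamma\cap Z$ are unbounded on $B$.
\end{proof}

We use $\nu_-$ as a bounded change of coordinates and define
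\begin{equation}\label{y}
y(t,x_0,u)=\nu_-(t,u)^{-1}\bigl(\varphi(t,x_0,u)-x_0\bigr),\qquad y_i=\pr_{V_i}y .
\end{equation}
The system is \emph{confined in $V_i$} if there are a point $x_0$ and a linear form $\ell\neq0$ on $V_i$ such that $\ell(y_i(t,x_0,u))$ is bounded below for $t\ge0$, uniformly in $u$.

\begin{lemma}\label{confined}
(i) If the system is confined in $V_i$, then it has a barrier with $\dim E=d_{i-1}$, and $\mathbf R(x_0)$ does not accumulate at every point of the equator.

(ii) If $W\ne\R^n$ is a $P^+$-invariant subspace and all blocks in $W^\perp$ are uniformly stable, then the system is confined in some layer.
\end{lemma}

\begin{proof}
(i) Let $\ell(y_i)>-c$. Put $E=x_0+W_{i-1}$ and $F=x_0+\{v\in W_{i-1}^\perp\mid\ell(\pr_{V_i}v)=-c\}$. The direction space $\nu_-W_{i-1}$ of $\varphi(t,E,u)$ meets $W_{i-1}^\perp$ only in $0$. If $x_0+v\in\varphi(t,E,u)$ with $v\in W_{i-1}^\perp$, then $\nu_-^{-1}v\in y+W_{i-1}$. Hence $\pr_{V_i}v=y_i$ and $x_0+v\notin F$.

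If $\varphi(t_j,x_0,u_j)/s_j\to v\in V_i$ with $s_j\to\infty$, then $y_i(t_j,x_0,u_j)/s_j\to v$, since $\nu_-$ is bounded. This is impossible for $\ell(v)<0$.

(ii) With $p=\delta\nu_+$ we have $\nu_-^{-1}A(u)\nu_-=\nu_-^{-1}\dot\nu_-+\dot pp^{-1}$. So $\dot pp^{-1}$ is the block upper triangular part of a bounded matrix, and its diagonal is $\dot\delta\delta^{-1}$. The function $y(t,0,u)$ solves $\dot y=\dot pp^{-1}y+\nu_-^{-1}b(u)$. Modulo $W$, this is a triangular system with bounded coefficients and uniformly exponentially stable diagonal. Hence $\pr_{W^\perp}y$ is bounded.
\end{proof}

\section{Controllability criteria}\label{sec4}

In this section we first find a periodic trajectory adapted to the layers. Rescaling the reachable set along it produces an additive semigroup, which substitutes for convexity.

In the next two lemmas we assume that there is no proper invariant affine subspace. Let $S_Z$ be the set of elements of $S$ with linear part in $Z$. It acts affinely on every $Z$-invariant subspace $B$, identified with $\R^n/B^\perp$. Let $V^0\subset\ker H$ be the space of vectors fixed by $Z_c$.

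\begin{lemma}\label{fixed}
Suppose that no element of $S$ with linear part in $Z_c$ has a fixed point. Then $V^0$ contains a $Z$-invariant pointed cone, and the system is confined in some layer.
\end{lemma}

\begin{proof}
\emph{Step 1: The cone.} By Lemma \ref{absorb}, the open homomorphism $S_Z\to M$ is onto. Hence every compact subset of $M$ is covered by a compact subset of $S_Z$.

The elements of $S$ with linear part in $Z_c$ act on $V^0$ by translations, which form an open additive semigroup $T$. If $0\in T$, we perturb the linear part of a corresponding element within $Z_c$ so that its fixed space is exactly $V^0$. The resulting element has a fixed point. Hence $0\notin T$, and $T$ generates a closed convex cone $\mathcal K_0\ne V^0$ with nonvoid interior.

Let $\gamma$ give the translation $\tau\in T$, and let $\beta,\beta'\in S_Z$ lie over $l,l^{-1}\in M$. Then $\beta\gamma^j\beta'$ gives the translation $j\,l\tau+O(1)$. So $\mathcal K_0$ is $Z$-invariant. Let $B$ be the orthogonal complement of $\mathcal K_0\cap-\mathcal K_0$ in $V^0$. Then $\mathcal K=\mathcal K_0\cap B$ is an invariant pointed cone with nonvoid interior in $B$.

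\emph{Step 2: An estimate.} In this step all maps and norms are taken on $B$. We claim that, uniformly for $x\in B$ and $\gamma\in S_Z$ lying over $l\in M$,
\begin{equation}\label{est}
\gamma x\in lx+\mathcal K+O(\|l\|).
\end{equation}
Write $l=\kappa e^{X_1+X_2}\kappa'$ by the Cartan decomposition. Here $X_2$ belongs to those simple factors of $M$ which act trivially on $B$, and $X_1$ to the others. Since $X_1$ has trace zero, $\|l\|=\|e^{X_1}\|\ge e^{c\|X_1\|}$ with a constant $c>0$. After multiplying $\gamma$ on both sides by elements of a compact subset of $S_Z$, we may assume that $\kappa$ and $\kappa'$ are the identity.

Let $r=\lfloor\|X_1\|\rfloor+1$, and take $\eta$ over $e^{-X_1/r}$ from a fixed compact subset of $S_Z$. Since $\|e^{sX_1}\|=\|e^{X_1}\|^s$ for $s\ge0$, summing a geometric series gives $\eta^{-r}x=lx+O(\|l\|)$. The element $\gamma'=\gamma\eta^r$ lies over $e^{X_2}$, so it acts by a translation $\tau$.

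Let $w$ run through the Weyl group $\mathcal W_2$ of the trivially acting factors. Fix $\beta_w,\beta_w'\in S_Z$ over a representative of $w$ and its inverse. Since $\sum_wwX_2=0$, the product of the $\beta_w\gamma'\beta_w'$ has linear part in $Z_c$. Hence $|\mathcal W_2|\tau\in\mathcal K+O(1)$. As $\gamma x=\eta^{-r}x+\tau$, this proves \eqref{est}.

\emph{Step 3: Confinement.} Take $g\in S$ with linear part $h$. For $\gamma\in S_0$ with linear part $\nu_-\delta\nu_+$ put
\[
\tilde\gamma=(h^r\nu_-^{-1}h^{-r})\,g^r\,\gamma\,g^r\,(h^{-r}\nu_+^{-1}h^r).
\]
For a fixed large $r$ the factors in parentheses are close to the identity. Hence $\tilde\gamma\in S_Z$, with linear part $h^{2r}\delta$. Let $x_0\in B$. Since $h$ acts trivially on $B$ and $\pr_B\nu x_0=x_0$ for $\nu\in N^\pm$, we have
\[
\pr_B\nu_-^{-1}\gamma x_0=\tilde\gamma(x_0+O(1))+O(1)\in\delta x_0+\mathcal K+O(\|\delta|_B\|),
\]
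with constants independent of $x_0$ and $\gamma$. Choose $e\in\operatorname{int}\mathcal K$ and a linear form $\ell$ with $\ell(v)\ge\|v\|$ on $\mathcal K$. Since $\delta$ maps a ball around $e$ into $\mathcal K$, there is $c>0$ with $\ell(\delta e)\ge c\|\delta|_B\|$. If $x_0$ is a large multiple of $e$, we obtain $\ell(\pr_By(t,x_0,u))\ge-\ell(x_0)$.
\end{proof}

Now suppose that $g\in S$ has linear part in $Z_c$ and a fixed point. Take this point as the origin, so that $g\in Z_c$. After a perturbation within $Z_c$, every eigenspace of $g^\top g$ lies in a layer. By Proposition \ref{flag}(iii), Lemma \ref{absorb} applies to $g$ and $\Delta=S\cap L$. Hence there is $r$ with $g^r\nu_-^{-1}\gamma\nu_+^{-1}g^r\in S_Z$ for all $\gamma\in S_0$. The open set $Y=S_Z0$ therefore satisfies
\begin{equation}\label{Y}
Y\subset\{y(t,0,u)\mid t\ge0,\ u\text{ a control}\}\subset g^{-r}Y .
\end{equation}
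Define
\[
K=\bigcap_{j\ge0}g^j\overline Y .
\]
These sets decrease, and $K$ contains every limit of a sequence $g^{t_j}v_j$ with $t_j\to\infty$ and $v_j\in\overline Y$.

\begin{lemma}\label{K}
(i) $K$ is $P^+$-invariant, $\overline Y+K\subset\overline Y$, and $K+K\subset K$. There is a bounded open neighborhood $\mathcal O$ of the identity in $N^+$ with $\mathcal OgY\subset Y$.

(ii) $K$ contains a largest subspace $W$. It is $P^+$-invariant, and $g$ contracts $W^\perp$. The closed convex cone $K_\infty=\{v\in W^\perp\mid\R_+v\subset K\}$ is $Z$-invariant and contains no line.

(iii) Decompose $0\neq v\in K\cap W^\perp$ along the eigenspaces of $g^\top g$. Then the nonzero component with the largest eigenvalue lies in $K_\infty$.

(iv) Let $W\ne\R^n$, put $Y^-=\pr_{W^\perp}Y$, and let $V'$ be the eigenspace for the largest eigenvalue of $g^\top g$ on $W^\perp$. If $v_j\in Y^-$, $s_j\to\infty$, and $v_j/s_j\to\bar v$, then $\pr_{V'}\bar v\in K_\infty$.
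\end{lemma}

\begin{proof}
(i) For $l\in Z$ and large $r$ we have $lg^r\in S_Z$. So $lK\subset g^jlg^r\overline Y\subset g^j\overline Y$ for all $j$.

Choose $\mathcal O$ with $\mathcal Og\subset S$. For $\nu\in\mathcal O$ and $\gamma\in S_Z$, the linear part of $\nu g\gamma$ has the form $\delta\nu_+$. Hence $\nu g\gamma\nu_+^{-1}g^r\in S_Z$, and this element maps $0$ to $\nu g\gamma0$. Thus $\mathcal OgY\subset Y$. For arbitrary $\nu\in N^+$ and large $j$ we get $\nu g^{j+1}\overline Y=g^j(g^{-j}\nu g^j)g\overline Y\subset g^j\overline Y$. This proves the invariance of $K$.

For $\gamma\in S_Z$ it follows that $\gamma0+K=\gamma K\subset\overline Y$. Hence $\overline Y+K\subset\overline Y$, and applying $g^j$ gives $K+K\subset K$.

(ii) The set $Y$ is a neighborhood of $0$ and $g$ is normal. So $K$ contains a ball in the center-unstable subspace of $g$, and by additivity all of this subspace. The remaining claims follow from (i).

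(iii) Let $v'$ be this component, with eigenvalue $\rho^2<1$, and let $s>0$. The points $\lfloor s\rho^{-j}\rfloor g^jv\in K$ converge to $sv'$ along a subsequence.

(iv) Note that $Y^-\subset\overline Y$ by (i). Let $\rho^2$ be the eigenvalue on $V'$ and define $t_j$ by $\rho^{t_j}s_j=1$. A subsequence of $g^{t_j}v_j$ converges to $\theta\,\pr_{V'}\bar v$, where $\theta$ is a limit of the orthogonal maps $\rho^{-t_j}g^{t_j}|_{V'}$. The limit lies in $K$, hence in $K_\infty$ by (iii), and $\theta^{-1}$ preserves $K_\infty\cap V'$.
\end{proof}

The following theorem is the main result.

\begin{theorem}\label{main}
Consider an affine control system \eqref{affine} satisfying (R).

(i) The system is controllable if and only if, for every $x\in\R^n$, both $\mathbf R(x)$ and $\mathbf C(x)$ accumulate at every point of the equator of the Poincar\'e sphere.

(ii) Suppose that the homogeneous part is uniserial, as is the case under (P), or that it is noncritical. Then the system is controllable if and only if it has no barrier.
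\end{theorem}

\begin{proof}
Both conditions are clearly necessary. Suppose that the system is not controllable. If there is a proper invariant affine subspace, then one of its points and a parallel hyperplane form a barrier, and the condition in (i) fails as well. Otherwise, by Lemmas \ref{fixed} and \ref{confined}(i), we may assume the setting of Lemma \ref{K}. One of the sets $S0$ and $S^{-1}0$ is not dense. After a time reversal, if necessary, it is $S0$. Then $W\ne\R^n$.

(i) Choose a unit vector $v\in V'\setminus K_\infty$. Suppose that $\varphi(t_j,0,u_j)/s_j\to v$ with $s_j\to\infty$. Along a subsequence, $g^ry(t_j,0,u_j)/s_j\to g^r\nu v$ for some $\nu\in N^-$. As $V'$ lies in a layer, the $V'$-component of this limit is $g^rv$. By \eqref{Y} and Lemma \ref{K}(iv), $v\in K_\infty$, a contradiction.

(ii) One of the following three cases occurs.

\emph{Case 1: Some block in $W^\perp$ is not periodically stable.} By Lemma \ref{gap}, there is $\gamma_+\in S_Z$ whose linear part $a\in e^{\mathfrak a}\times\mathfrak z$ has norm greater than $1$ on $W^\perp$. Multiplying by a small power of $g$, we may assume that $1$ is not an eigenvalue of $a$ on $W^\perp$. Then the action of $\gamma_+$ on $W^\perp$ has a fixed point $x_+$.

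The maps $g$ and $a$ are normal and commute. Choose $s>0$ with $\|g^sa|_{W^\perp}\|=1$, and let $V_*\subset W^\perp$ be the sum of the eigenspaces of $g^sa$ for eigenvalues of modulus $1$. For $v\in Y^-$,
\[
g^{sj}\gamma_+^jv=g^{sj}x_++(g^sa)^j(v-x_+)\longrightarrow\pr_{V_*}(v-x_+)
\]
along a subsequence. So this limit lies in $K$. Let $V_{**}$ be the eigenspace for the largest eigenvalue of $g^\top g$ on $V_*$. Lemma \ref{K}(iii) gives
\begin{equation}\label{incone}
\pr_{V_{**}}(Y-x_+)\subset K_\infty .
\end{equation}
Some linear form $\ell\ne0$ on $V_{**}$ is nonnegative on $K_\infty\cap V_{**}$. Since $V_{**}$ lies in a layer, \eqref{Y} shows that the system is confined. Lemma \ref{confined}(i) yields a barrier.

\emph{Case 2: All blocks in $W^\perp$ are periodically stable, and the homogeneous part is noncritical.} Here Lemma \ref{confined} yields a barrier.

\emph{Case 3: The homogeneous part is uniserial.} Then $W=W_{i-1}$ for some $i$. Each layer is a block, since $W_{j-1}+B$ is $P^+$-invariant for every block $B\subset V_j$. Furthermore, $\mathfrak n^+V_{j+1}$ has a nonzero component in $V_j$, because $W_{j-1}+V_{j+1}$ is not invariant. As $\operatorname{Ad}g$ expands $\mathfrak n^+$, the conformal factor of $g$ on $V_j$ decreases strictly with $j$. Hence $V'=V_i$.

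Call $\bar v$ an \emph{asymptotic direction} if $\bar v=\lim v_j/\|v_j\|$ with $v_j\in Y^-$ and $\|v_j\|\to\infty$. By Lemma \ref{K}(i) and (iv), every asymptotic direction satisfies
\begin{equation}\label{dir}
\pr_{V_i}(\nu g\bar v)\in K_\infty\quad\text{for all }\nu\in\mathcal O .
\end{equation}
This analytic function of $\nu$ does not vanish identically. Otherwise $W$ and $P^+\bar v$ would span a $P^+$-invariant subspace which is larger than $W_{i-1}$ and does not contain $V_i$.

Take a linear form $\ell$ on $V_i$ which is positive on the nonzero elements of $K_\infty\cap V_i$. The linear form $\tilde\ell(v)=\int_{\mathcal O}\ell(\pr_{V_i}\nu gv)\,d\nu$ on $W^\perp$ is positive on the compact set of asymptotic directions. If this set is void, let $\tilde\ell$ be any nonzero form. In either case there are $\varepsilon,c>0$ with
\[
\tilde\ell(v)>\varepsilon\|v\|-c\quad\text{for all }v\in Y^-.
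\]
Increase $r$ in \eqref{Y} until $\|\tilde\ell\|\,\|g^r\nu_-(t,u)g^{-r}-I\|\le\varepsilon$ for all $(t,u)$. Put $E=W$ and $F=\{x\in W^\perp\mid\tilde\ell(g^rx)=-c\}$. If $x\in\varphi(t,E,u)\cap W^\perp$, then $v=g^r\nu_-^{-1}x$ equals $\pr_{W^\perp}g^ry(t,0,u)\in Y^-$. Hence
\[
\tilde\ell(g^rx)=\tilde\ell(g^r\nu_-g^{-r}v)\ge\tilde\ell(v)-\varepsilon\|v\|>-c .
\]
Since also $\nu_-W\cap W^\perp=\{0\}$, the pair $(E,F)$ is a barrier.
\end{proof}

Next we obtain the counterpart of the eigenvalue condition for linear systems.

\begin{theorem}\label{spectral}
Suppose that system \eqref{affine} satisfies (R) and has no proper invariant affine subspace.

(i) If no block is periodically stable or periodically unstable, and $Z$ leaves no pointed cone invariant, then the system is controllable.

(ii) If the system is controllable and its homogeneous part is noncritical, then no block is periodically stable or periodically unstable.
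\end{theorem}

\begin{proof}
(i) By Lemma \ref{fixed} we are in the setting of Lemma \ref{K}. If the system were not controllable, Case 1 above would apply to it or to its time reversal. As $Y$ is open, \eqref{incone} would show that $K_\infty$ is an invariant pointed cone.

(ii) By symmetry it suffices to exclude a periodically stable block $B$. The smallest $P^-$-invariant subspace $B'\supset B$ is, as a $Z$-module, a quotient of a sum of spaces $(\mathfrak n^-)^{\otimes j}\otimes B$. By Lemma \ref{gap}(i), all blocks in $B'$ are periodically stable, hence uniformly stable. Apply Lemma \ref{confined} with $W=(B')^\perp$.
\end{proof}

\begin{remark}
Part (i) applies if $L$ acts by isometries, since an invariant pointed cone would contain a nonzero fixed vector. This is the situation of \cite{BJKS}. It also applies if the homogeneous part is controllable on $\R^n\setminus\{0\}$. Then Proposition \ref{flag}(ii) forces $k=1$, so $Z=L$, and both $\Phi$ and $\Phi^{-1}$ are unbounded. This is the situation of \cite{JS}. Theorem \ref{spectral} allows any number of layers.
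\end{remark}

\section{Control sets}\label{sec5}

In this section we assume (P). We sharpen Theorem \ref{main} and determine the control sets with nonvoid interior.

\begin{lemma}\label{proj}
(i) For $0\ne v\in V_i$ one has $\mathfrak n^+v=W_{i-1}$ and $\mathfrak n^-v=W_i^\perp$. If $\dim V_i\ge2$, then $Z$ is transitive on the rays in $V_i$. The homogeneous part is uniserial.

(ii) For $l\in\Gamma\cap Z$, all eigenvalues on $V_i$ have larger modulus than those on $W_i^\perp$.

(iii) If $V_i$ is periodically stable, then every $l\in\Gamma_0$ has at most $d_{i-1}$ eigenvalues outside the unit circle.

(iv) $V^0$ contains no $Z$-invariant pointed cone.
\end{lemma}

\begin{proof}
(i) Decompose the identity $\mathfrak lv+\R v=\R^n$ along the eigenspaces of $H$. This gives the two formulas and shows that the $Z$-orbits of rays in $V_i$ are open. A $P^+$-invariant subspace is the sum of its intersections with the layers. If it meets $V_i$ nontrivially, it contains $W_i$.

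(ii) Let $B\subset V_i$ be the spectral subspace of $l|_{V_i}$ for the smallest modulus. Then $W_i^\perp$ is spanned by $\mathfrak n^-B$, and Lemma \ref{gap}(i) applies.

(iii) By (ii) and Lemma \ref{gap}(ii), $\delta(t,u)$ is bounded on $W_{i-1}^\perp$. So each power $l^j$ is bounded, uniformly in $j$, on some subspace of codimension $d_{i-1}$.

(iv) Otherwise (i) shows that $V^0=\R v$ is a layer. Then $H\ne0$, the group $Z$ fixes $v$, and $\mathfrak lv=v^\perp$. But $L$ is transitive on projective space, so $\dim\mathfrak lv$ does not depend on $v\ne0$. It equals $n$ for an eigenvector of $H$ with nonzero eigenvalue.
\end{proof}

\begin{lemma}\label{top}
In the setting of Lemma \ref{K}, let $W=W_{i-1}\ne\R^n$. Then $y_i(t,0,u)$ is bounded, or $\dim V_i=1$ and $y_i(t,0,u)$ is bounded on one side.
\end{lemma}

\begin{proof}
Let $\bar v$ be an asymptotic direction. If $\bar v\notin V_i$, then Lemma \ref{proj}(i) and triangularity give $\mathfrak n^+g\bar v\supset V_i$. So the points in \eqref{dir} fill a neighborhood of $\pr_{V_i}g\bar v$, and this vector cannot be $0$. In any case, $\pr_{V_i}\bar v$ is a nonzero element of $K_\infty$. For $\dim V_i\ge2$ there is no such element, hence $Y^-$ is bounded. For $\dim V_i=1$ all such elements have the same sign. The claim follows from \eqref{Y}.
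\end{proof}

\begin{corollary}\label{cones}
Assume (P). The system is not controllable if and only if, for it or for its time reversal, there are $x_0$ and $i$ such that $y_i(t,x_0,u)$ is bounded, or $\dim V_i=1$ and $y_i(t,x_0,u)$ is bounded on one side. For fixed $A_0,\dots,A_m$ and $U$, the inhomogeneous terms $(b_0,\dots,b_m)$ of the uncontrollable systems form a union of at most $4n$ convex cones.
\end{corollary}

\begin{proof}
The condition is sufficient by Lemma \ref{confined}. By irreducibility, a proper invariant affine subspace is a common zero $x_0$, and then $y=0$. Otherwise Lemmas \ref{fixed}, \ref{proj}(iv), and \ref{top} give necessity. By \eqref{y}, $y_i$ is linear in $(x_0,b_0,\dots,b_m)$. So each of the at most $4k$ conditions defines a convex cone.
\end{proof}

A comparable convexity holds for proper affine deformations of Fuchsian groups; cf.\ Goldman, Labourie, and Margulis \cite{GLM}.

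From now on we assume that the vector fields have no common zero. A $\tau$-periodic control $u$ is called \emph{regular} if $\varphi(\tau,\cdot,u)\in S$. Its Floquet multipliers, the eigenvalues of $\Phi(\tau,u)$, are ordered so that $|\mu_1|\ge\dots\ge|\mu_n|$.

\begin{definition}
A layer is \emph{mixed} if it is one-dimensional and neither periodically stable nor periodically unstable. A mixed layer $V_i$ is \emph{dividing} if no regular $\tau$-periodic control with $|\mu_{d_i}|=1$ admits a $\tau$-periodic solution of \eqref{affine}.
\end{definition}

If $1$ is a simple multiplier and $\psi\neq0$ is the periodic solution of the adjoint equation, then a periodic solution of \eqref{affine} exists exactly when $\int_0^\tau\psi(t)^\top b(u(t))\,dt=0$. This integral plays the role of the invariant of Margulis \cite{Mar}.

\begin{theorem}\label{count}
Suppose that system \eqref{affine} satisfies (P) and that its vector fields have no common zero.

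(i) The number of control sets with nonvoid interior equals one plus the number of dividing layers. These control sets are linearly ordered by reachability.

(ii) A mixed layer $V_i$ is dividing if and only if there is a barrier with $\dim E=d_i-1$.

(iii) If no layer is periodically stable, periodically unstable, or dividing, then the system is controllable. For a noncritical homogeneous part the converse holds.
\end{theorem}

\begin{proof}
All control sets in this proof have nonvoid interior.

\emph{Step 1: An interval for each control set.} A fixed point $x$ of an element of $S$ lies in the interior of a control set, since $Sx\cap S^{-1}x$ is a neighborhood of $x$. Conversely, let $x\in\operatorname{int}D$. Then $Sx$ meets $\operatorname{int}D$, so $x$ is fixed by some $\gamma\in S$.

Let $p(D)$ be the largest dimension of an affine subspace in $\mathbf R(x)$, and $q(D)$ the smallest codimension of an affine subspace in $\mathbf C(x)$. Let $E^u(\gamma)$ and $E^{cu}(\gamma)$ be the unstable and the center-unstable subspace of the linear part $l$ of $\gamma$. Since $S$ is open, $\mathbf R(x)$ contains $x+\mathcal B+l\mathcal B+\dots+l^j\mathcal B$ for a small ball $\mathcal B$ and all $j$. As for linear systems, it follows that $x+E^{cu}(\gamma)\subset\mathbf R(x)$. Together with the time reversal this gives
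\begin{equation}\label{pq}
q(D)\le\dim E^u(\gamma)\le\dim E^{cu}(\gamma)\le p(D).
\end{equation}

Let $E$ and $F$ be affine subspaces with $\dim E+\dim F\ge n$. As $L$ is transitive on projective space, Sard's theorem provides $\gamma\in S$ such that the directions of $\gamma E$ and $F$ span $\R^n$. Hence some point of $E$ can be steered to $F$. In particular, $D'$ is reachable from $D$ if $p(D)\ge q(D')$. So the integer intervals $J(D)=[q(D),p(D)]$ are pairwise disjoint, and the control sets are linearly ordered. For the same reason,
\begin{equation}\label{nojump}
\text{if there is a barrier with }\dim E=d,\text{ then no }J(D)\text{ contains both }d\text{ and }d+1 .
\end{equation}
Indeed, one could otherwise steer from $E$ to $x$ and from $x$ to $F$.

\emph{Step 2: Adjacent intervals.} Call $D$ \emph{adapted} if it contains a fixed point of some $g\in S$ with linear part in $Z_c$. Such a set exists by Lemmas \ref{fixed} and \ref{proj}(iv). Apply Lemma \ref{K} to $g$. Then $W=gW\subset g\overline{S0}\subset S0$. By \eqref{pq}, $\dim W\in J(D)$. Lemmas \ref{top} and \ref{confined} and \eqref{nojump} give $p(D)=\dim W$. If $p(D)<n$, they also give a barrier with $\dim E=p(D)$.

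Suppose that $p(D)=d_{i-1}<n$. If $V_i$ is periodically stable, then no interval lies above $J(D)$, by Lemma \ref{proj}(iii) and \eqref{pq}. Otherwise $\delta$ is unbounded on $V_i$ by Lemma \ref{gap}(iii). By Lemma \ref{gap}(ii), the open $S_Z$-invariant set $\pr_{V_i}Y$ is unbounded. Hence $\dim V_i=1$ by Lemma \ref{top}. Since $g$ contracts $V_i$, this layer is mixed.

Now let $V_i$ be any mixed layer. The group $Z_c$ acts nontrivially on it by Lemma \ref{proj}(iv). So both $\delta$ and $\delta^{-1}$ are unbounded on $V_i$. By Lemma \ref{gap}(ii), $\Gamma\cap Z_c$ contains elements which expand $V_i$ and elements which contract it. A product of large real powers of these acts trivially on $V_i$. By Lemma \ref{proj}(ii), small perturbations yield $g_-,g_+\in S$ with hyperbolic linear parts in $Z_c$ and
\[
\dim E^u(g_-)=d_i-1,\qquad\dim E^u(g_+)=d_i .
\]
Their fixed points lie in adapted control sets $D_-$ and $D_+$ with $d_i-1\in J(D_-)$ and $d_i\in J(D_+)$.

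Thus the interval of an adapted control set is either the highest one, or it is directly followed by the interval of another adapted control set. By time reversal, the same holds downward. Hence all control sets are adapted. Their number is one plus the number of mixed layers with $D_-\ne D_+$.

\emph{Step 3: Dividing layers.} Let $V_i$ be mixed. If $D_-\ne D_+$, then $p(D_-)=d_i-1$, and Step 2 gives a barrier with $\dim E=d_i-1$. If there is such a barrier, then $V_i$ is dividing by \eqref{pq} and \eqref{nojump}.

It remains to show that $V_i$ is not dividing if $D_-=D_+$. Apply Lemma \ref{K} to $g=g_-$. Then $V_i\subset W$, so $\pr_{V_i}Y$ is dense in $V_i\cong\R$. On this line, $g_+$ acts by $v\mapsto x_++a(v-x_+)$ with $a>1$, and $\gamma\in S_Z$ acts by $v\mapsto\mu v+v_0$ with $\mu>0$. For large $j$ choose $t$ such that $g_-^t$ multiplies by $(\mu a^j)^{-1}$. Then $g_-^tg_+^j\gamma\in S_Z$ acts as a translation, which tends to $(v_0-x_+)/\mu$ for $j\to\infty$. Hence translations of both signs occur. They form an open semigroup in $\R$, which therefore contains $0$. So some element of $S_Z$ acts trivially on $V_i$. By Lemma \ref{proj}(ii) it is hyperbolic on the other layers. Thus it has a fixed point and $\mu_{d_i}=1$. This proves (i) and (ii).

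Under the hypothesis of (iii) there is a single control set $D$, and Step 2 and its time reversal give $J(D)=[0,n]$. This is controllability. The converse follows from (ii) and Theorem \ref{spectral}(ii).
\end{proof}

In particular, under the assumptions of Theorem \ref{count}, the control set with nonvoid interior is unique whenever no layer is one-dimensional. No hyperbolicity is needed for this.

\section{Examples}\label{sec6}

The first example shows that barriers of intermediate dimension cannot be avoided.

\begin{example}\label{ex1}
Consider, with $u(t)\in[-2,2]^3$,
\[
\dot x_1=u_1x_1+x_2-1,\qquad\dot x_2=x_1+u_2x_2+x_3,\qquad\dot x_3=x_2+u_3x_3+1 .
\]
Here $\mathfrak l=\mathfrak{gl}(3,\R)$, and there is no common zero. We claim that the lines
\[
E=\R(1,1,1),\qquad F=\{(1+s,-s,s-1)\mid s\in\R\}
\]
form a barrier. The direction $v(t)=\Phi(t,u)(1,1,1)^\top$ has positive entries, so it is never parallel to $F$. For a solution starting in $E$, the minors $m_{ij}=v_ix_j-v_jx_i$ vanish initially and satisfy
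\begin{align*}
\dot m_{12}&=(u_1+u_2)m_{12}+m_{13}+v_2,\\
\dot m_{13}&=(u_1+u_3)m_{13}+m_{12}+m_{23}+v_1+v_3,\\
\dot m_{23}&=(u_2+u_3)m_{23}+m_{13}+v_2 .
\end{align*}
So they remain nonnegative. On $F$, however, $m_{12}<0$ for $s\ge0$ and $m_{23}<0$ for $s\le0$.

No nonvoid proper closed convex set is forward invariant. Take the constant control $(c+\varepsilon,c,c-\varepsilon)$, with $c$ near $-\sqrt2$ chosen so that the largest eigenvalue of the symmetric matrix $A(u)$ is $0$. If $w$ is the positive unit eigenvector, then $x(t)/t\to(w_3-w_1)w$, and $w_3-w_1$ changes sign with $\varepsilon$. Letting $\varepsilon\to0$, we see that the recession cone of an invariant convex set contains $\pm(1,\sqrt2,1)$. Its lineality space is invariant and hence equals $\R^3$. The same argument with $c$ near $\sqrt2$ applies backward in time. So there is no barrier with $\dim E=0$ or $\dim E=2$.

For $t>0$, the matrix $\Phi(t,u)$ and its second exterior power are positive. By Perron's theorem the eigenvalues of $h$ have three different moduli, so there are three layers. The controls $\pm(2,2,2)$ and Lemma \ref{proj}(iii) show that all of them are mixed. By Theorem \ref{count}, only $V_2$ is dividing, and there are exactly two control sets with nonvoid interior.
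\end{example}

The second example shows that the criterion by barriers does not extend to all affine systems.

\begin{example}
Consider, with $u(t)\in[-1,1]^2$,
\[
\dot x_1=u_1,\qquad\dot x_2=u_1x_1+u_2,\qquad\dot x_3=u_1x_2+u_2x_1+1 .
\]
The homogeneous part is nilpotent, so (R) fails. In the coordinates
\[
\xi_1=x_1,\qquad\xi_2=x_2-\tfrac12x_1^2,\qquad\xi_3=x_3-x_1x_2+\tfrac13x_1^3
\]
the system reads $\dot\xi=(u_1,u_2,1)$. It is locally accessible and not controllable.

On a line along which $x_1$ varies, $\xi_3$ is a cubic polynomial, while $\xi_1$ and $\xi_2$ have lower degree. Such a line meets every set $\mathbf R(x)$ and every set $\mathbf C(x)$. Hence, for a barrier $(E,F)$, the coordinate $x_1$ would be constant on $E$ and on $F$. A suitable control then moves $E$ into the plane $x_1=\mathrm{const}$ containing $F$. Two affine subspaces of a plane whose dimensions add up to $2$ are not skew. So there is no barrier.
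\end{example}

\end{document}
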